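# A Short Analysis of Distributed Principal Component Analysis with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Alimisis, Davies, Vandereycken and Alistarh on the number of bits that quantized Riemannian gradient descent needs to compute a leading eigenvector. The gradient of the Rayleigh quotient is exactly a positive definite operator applied to the current error, so the method can be analyzed like gradient descent on a quadratic. No function values or convexity-type inequalities are needed. For starting points very close to the eigenvector, the original count omits a first-round term. We identify this term and show how to compute the same iterates without it.

## 1 Introduction

When a data set is spread over many machines, moving information between them can cost more than computing with it. It is then natural to measure an algorithm by the number of bits it transmits. For strongly convex problems, gradient descent keeps its linear rate with a fixed number of bits per coordinate in each round [3, 9].

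Principal component analysis is not a convex problem. Nevertheless, Alimisis, Davies, Vandereycken and Alistarh [1] obtained a similar guarantee by quantizing gradient descent on the sphere. Consider $n$ nodes, dimension $d$, eigengap $\delta$, smoothness parameter $\gamma$ and initial distance at most $D$. Their main result [1, Theorem 9] states that, for any step-size $\eta\le\cos(D)/\gamma$, accuracy $\epsilon$ costs

$$
\mathcal O\left(\frac{nd}{\cos(D)\delta\eta}\,\log\frac{n}{\cos(D)\delta\eta}\,\log\frac D\epsilon\right)\ \text{bits}. \tag{1}
$$

Their proof establishes weak-quasi-convexity and quadratic growth, and merges them into a weak form of strong convexity. It combines this with a descent inequality, derived from a Hessian bound, to obtain a contraction. It then controls the iterates and the decoders by a simultaneous induction on three inequalities.

**Contribution.** We prove this result for the same iteration, parameters and range of step-sizes, using two observations.

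First, the eigenvalue equation can be rewritten as

$$\operatorname{grad}f(x)=-H\log_x(x^*),$$

where $H$ is symmetric with spectrum in $[\delta\cos D,\ \gamma/\cos D]$. In the tangent space, a gradient step therefore multiplies the error by $I-\eta H$. This identity replaces the whole chain of convexity-type inequalities.

Second, the lattice point nearest to a vector does not depend on what the receiver knows. Convergence can thus be proved before any message is considered, by a one-line induction. It remains only to check that the messages are long enough.

The only result we import is Rogers' theorem on the existence of good lattices, which also underlies the quantizer of [1].

## 2 Setting and Related Work

**Setting.** Node $i\in\{1,\dots,n\}$ holds a positive semidefinite matrix $A_i\in\mathbb R^{d\times d}$, where $d\ge2$. The sum $A=\sum_iA_i$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$, and $\delta=\lambda_1-\lambda_2$. On the unit sphere, let $f_i(x)=-x^TA_ix$ and $f=\sum_if_i$. With $P_x=I-xx^T$, the Riemannian gradients are

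$$\operatorname{grad}f_i(x)=-2P_xA_ix,\qquad \operatorname{grad}f(x)=-2P_xAx.$$

Appendix A defines the tangent space $T_x$, the maps $\exp_x$ and $\log_x$, the intrinsic distance and the parallel transport $\Gamma$.

All nodes know a point $x^{(0)}$ and numbers $D,\delta,\gamma,\eta$ such that

$$\operatorname{dist}(x^{(0)},x^*)\le D<\frac\pi2,\qquad\gamma\ge2\lambda_1,\qquad0<\eta\le\frac{\cos D}{\gamma},\tag{2}$$

where $x^*$ is a unit leading eigenvector of $A$. We assume (2) throughout and write

$$\kappa=\cos(D)\,\delta\,\eta .$$

Since $\delta\le\lambda_1\le\gamma/2$, we have $\kappa\le\gamma\eta/2\le1/2$. As in [1], local computation is exact and only transmitted bits are counted.

**Related Work.** The algorithm is that of [1]. It adapts the Euclidean schemes of Magnússon et al. [9] and of Alistarh and Korhonen [3], using the quantizer of Davies et al. [4]. Alimisis and Vandereycken [2] extended the single-node analysis to several eigenvectors, again through weak-quasi-convexity and quadratic growth. More recently, Wang et al. [13] studied gradient methods for the Rayleigh quotient through an alignment condition, and Lu et al. [8] through the weights of the iterates on the eigenspaces. These two works use a normalized update in place of the exponential map, and concern iteration counts rather than bits.

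The identity behind our proof is classical. Up to a scalar factor, it is the Jacobi–Davidson correction equation of Sleijpen and van der Vorst [12], with the exact eigenvalue as shift. Positive definiteness of such projected matrices was studied by Notay [10]. Our contribution is to read this equation as a formula for the gradient in terms of $\log_x(x^*)$ and to deduce (1) from it. We also use the idea of decoding a sum without decoding its terms, due to Körner and Marton [6] and developed for lattices by Krithivasan and Pradhan [7].

**Technical issues in [1].** Three points in the text of [1] affect how its theorem should be stated.

1. Steps 6 and 11 of the algorithm display a sum of exact gradients. The accompanying text and the proof sum the decoded vectors, and so do we.

2. The proof takes $\gamma$ to be the over-approximation of [1, Section 3.1]. That is, it uses
$$\gamma\ge2n\max_i\|A_i\|.\tag{3}$$
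We mention (3) wherever we need it.

3. The cost of the first round is computed with $\pi$ in place of $D$, which drops a term $nd\log_+(1/D)$, where $\log_+=\max(\log,0)$. This is harmless for the initializations considered in [1]. As $D\to0$, however, the messages specified there do incur this cost (Proposition 6).

Accordingly, Theorem 5(a) treats the messages of [1] as they are. Theorem 5(b) obtains (1) for the same iterates, for every $D$ and without (3).

## 3 Step 1: The Iteration in One Node

The proofs for this section are in Appendix B.

### 3.1 An Exact Formula for the Gradient

The gradient of a Euclidean quadratic is a fixed matrix applied to $x-x^*$. The Rayleigh quotient behaves in the same way if the matrix is allowed to depend on $x$.

**Proposition 1.** *If $\operatorname{dist}(x,x^*)\le D$, there is a symmetric operator $H$ on $T_x$ such that*

$$\operatorname{grad}f(x)=-H\log_x(x^*),\qquad \delta\cos(D)\,I\preceq H\preceq\frac{\gamma}{\cos D}\,I.$$

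### 3.2 Convergence

By (2), the spectrum of $\eta H$ lies in $[\kappa,1]$. This gives a contraction that tolerates errors in the gradient.

**Proposition 2.** *Let $\phi=\operatorname{dist}(x,x^*)\le D$ and $g=\operatorname{grad}f(x)$. Then $\eta\|g\|\le\phi$, and every $q\in T_x$ satisfies*

$$\operatorname{dist}\big(\exp_x(-\eta q),x^*\big)\le(1-\kappa)\phi+\eta\|q-g\|.$$

For $q=g$, this sharpens the factor $\sqrt{1-\kappa/2}$ of [1, Proposition 6].

## 4 Step 2: The Iteration in Several Nodes

The proofs for this section are in Appendix C.

**Lattice Quantization.** Rogers [11] proved that every finite-dimensional Euclidean space contains a lattice whose covering radius is at most three times its packing radius; see also [4]. Fix such a lattice $\Lambda\subset\mathbb R^{d-1}$ with covering radius $1$, so that distinct points of $\Lambda$ are at least $2/3$ apart. All nodes identify $T_x$ with $\mathbb R^{d-1}$ through the same orthonormal basis.

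Let $[z]_w$ be the point of $w\Lambda$ nearest to $z$, with ties broken by a fixed rule. Then $\|[z]_w-z\|\le w$. Lattice points are transmitted as in [4].

**Proposition 3.** *Let $Y\ge w>0$ and $N=\lfloor3Y/w\rfloor+1$. Call the class of $p\in w\Lambda$ modulo $Nw\Lambda$ its label with range $Y$. The label takes $\mathcal O(d\log(2Y/w))$ bits, and it determines $p$ for a receiver that holds a reference vector within distance $Y$ of $p$.*

The quantizer $Q(z,z',y,w)$ of [1] sends the label of $[z]_w$ with range $y+w$. A receiver whose reference $z'$ satisfies $\|z-z'\|\le y$ recovers $[z]_w$, at a cost of $\mathcal O(d\log(2+y/w))$ bits. We call $y$ the *radius* and $w$ the *precision*.

**Algorithm.** In our notation, the parameters of [1] are

$$\sigma=1-\frac\kappa2,\quad K=\frac2{\sqrt\sigma},\quad\theta=\frac{\sqrt\sigma(1-\sqrt\sigma)}4,\quad\sqrt\xi=\theta K+\sqrt\sigma,\quad R^{(t)}=\gamma K(\sqrt\xi)^tD.$$

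Put $\beta=\theta K=(1-\sqrt\sigma)/2$, so that $\sqrt\xi=1-\beta$, and define

$$D_t=(1-\beta)^tD,\qquad w_t=\theta R^{(t)}=\beta\gamma D_t.$$

From $\beta=\kappa/(4+4\sqrt\sigma)$, $K\le3$ and $K\sqrt\xi=1+1/\sqrt\sigma$, we get

$$\frac\kappa8\le\beta\le\frac\kappa4,\qquad\frac1\theta\le\frac{24}\kappa,\qquad R^{(t+1)}\ge2\gamma D_t.\tag{4}$$

Write $g_i^{(t)}=\operatorname{grad}f_i(x^{(t)})$ and $g^{(t)}=\sum_ig_i^{(t)}$. Round $t\ge 0$ of the algorithm is designed to compute

$$q_i^{(t)}=\big[g_i^{(t)}\big]_{w_t/(2n)},\quad r^{(t)}=\sum_{i=1}^nq_i^{(t)},\quad q^{(t)}=\big[r^{(t)}\big]_{w_t/2},\quad x^{(t+1)}=\exp_{x^{(t)}}\big(-\eta q^{(t)}\big).\tag{5}$$

We take (5) as the definition of these vectors. The purpose of the messages is to let a master node $i_0$ learn $r^{(t)}$, and then to let every node learn $q^{(t)}$.

The *original protocol* of [1] uses $Q$ as follows, where $\Gamma$ is the transport from the previous iterate to the current one.

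| Round | Direction | Vector | Reference | Radius | Precision |
|---|---|---|---|---|---|
| $0$ | $i\to i_0$ | $g_i^{(0)}$ | $g_{i_0}^{(0)}$ | $2\pi\gamma$ | $w_0/(2n)$ |
| $0$ | $i_0\to i$ | $r^{(0)}$ | $g_i^{(0)}$ | $2\pi\gamma+w_0/2$ | $w_0/2$ |
| $t\ge1$ | $i\to i_0$ | $g_i^{(t)}$ | $\Gamma q_i^{(t-1)}$ | $R^{(t)}/n$ | $w_t/(2n)$ |
| $t\ge1$ | $i_0\to i$ | $r^{(t)}$ | $\Gamma q^{(t-1)}$ | $R^{(t)}+w_t/2$ | $w_t/2$ |

We also consider a *summed-label protocol*, in which all labels of round $t$ have range $Y_t=2D_t/\eta$ and all references are $0$. Node $i$ sends the label of $q_i^{(t)}$. The master adds the $n$ labels, including its own, and decodes only the sum $r^{(t)}$. It then sends the label of $q^{(t)}$ to every node.

**Convergence.** The recursion (5) can be analyzed without reference to either protocol.

**Lemma 4.** *For all $t\ge0$, the vectors defined by (5) satisfy*

$$\operatorname{dist}(x^{(t)},x^*)\le D_t,\qquad\eta\max\big\{\|r^{(t)}\|,\|q^{(t)}\|\big\}\le(1+\beta)D_t.$$

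We can now state the main result. The quantity $b$ below is the expression in (1), with the number of rounds rounded up to an integer.

**Theorem 5.** *Assume (2), let $0<\epsilon<D$, and put*

$$b=nd\,\log\left(\frac n{\cos(D)\delta\eta}\right)\left\lceil\frac1{\cos(D)\delta\eta}\log\frac D\epsilon\right\rceil .$$

*(a) Under (3), the original protocol computes the iterates (5). It gives every node a point within intrinsic distance $\epsilon$ of $x^*$ using $\mathcal O(b+nd\log_+(1/D))$ bits in total. This is $\mathcal O(b)$ if $D$ is at least a positive absolute constant, or if $\epsilon\le D^2$.*

*(b) For every $D$, and without (3), the summed-label protocol computes the same iterates and reaches the same accuracy using $\mathcal O(b)$ bits in total.*

## 5 Step 3: The Role of the Initialization

In this section we take $\eta=\cos(D)/\gamma$, so that $\kappa=\cos^2(D)\,\delta/\gamma$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

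### 5.1 Random Start

For a uniformly random $x^{(0)}$ and failure probability $p$, the choice in [1, Section 5.1] is $\cos D=p/\sqrt d$. Then $D\ge\pi/4$, so the extra term in Theorem 5(a) is absorbed. On the event $\operatorname{dist}(x^{(0)},x^*)\le D$, both protocols use $\tilde{\mathcal O}(nd^2\gamma/(p^2\delta))$ bits, as stated in [1].

### 5.2 Warm Start

If $D$ is a constant in $(0,\pi/2)$, both protocols use $\tilde{\mathcal O}(nd\gamma/\delta)$ bits, again as in [1]. For much more accurate starts, the extra term in Theorem 5(a) cannot be dropped.

**Proposition 6.** *In round $0$ of the original protocol, each message to the master has at least $(d-1)\log_2(1/D)$ bits. This holds for any fixed-length quantizer with the prescribed radius and precision.*

For fixed data with $n\ge2$, take $\epsilon=D/2$ and let $D\to0$. Then $b$ stays bounded while these messages grow. Some change in the messages, such as that of Theorem 5(b), is therefore necessary for (1) to hold uniformly in $D$.

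## 6 Discussion and Future Work

Proposition 1 explains both occurrences of $\cos D$ in the theorem. The upper bound on $H$ gives the admissible step-size, and the lower bound gives the rate. Parallel transport and the smoothness of the local costs play no part in convergence. They serve only to verify the radii of the original protocol, and the proof of Theorem 5(b) uses neither.

Our argument relies on the eigenvalue equation, whereas the single-node analysis of [1] also covers other functions with the same convexity-type properties. It would be interesting to know whether a block correction equation shortens the analysis of several eigenvectors in [2] in a similar way.

## References

[1] F. Alimisis, P. Davies, B. Vandereycken and D. Alistarh. Distributed principal component analysis with limited communication. *NeurIPS*, 2021. arXiv:2110.14391.

[2] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.

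[3] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[4] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021. arXiv:2002.09268.

[5] P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[6] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inform. Theory* 25:219–221, 1979.

[7] D. Krithivasan and S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. arXiv:0707.3461.

[8] Q. Lu, J. Diakonikolas and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026.

[9] S. Magnússon, H. Shokri-Ghadikolaei and N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.* 68, 2020.

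[10] Y. Notay. Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem. *Numer. Linear Algebra Appl.* 9:21–44, 2002.

[11] C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.* 25:327–331, 1950.

[12] G. L. G. Sleijpen and H. A. van der Vorst. A Jacobi–Davidson iteration method for linear eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 17:401–425, 1996.

[13] P. Wang, N. Zarifis and J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723.

## A Facts about the Sphere

The following notions are standard; see [5]. The tangent space at a unit vector $x$ is $T_x=x^\perp$. The intrinsic distance $\operatorname{dist}(x,y)=\arccos\langle x,y\rangle$ is the length of a shortest curve from $x$ to $y$ on the sphere. For a unit vector $e\in T_x$ and $s\ge0$,

$$\exp_x(se)=\cos(s)\,x+\sin(s)\,e.$$

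If $y$ is this point and $s<\pi$, then $\log_x(y)=se$. Parallel transport from $x$ to $y$ is given by the rotation $\Gamma$ of $\mathbb R^d$ that turns $x$ into $y$ in the plane of $x$ and $e$, and fixes the orthogonal complement of that plane. In particular,

$$\Gamma P_x=P_y\Gamma,\qquad\|\Gamma-I\|=\|y-x\|\le\operatorname{dist}(x,y).$$

We need two well-known estimates. The second is used only for Theorem 5(a).

**Proposition 7.** *(i) For all $u,v\in T_x$, we have $\operatorname{dist}(\exp_xu,\exp_xv)\le\|u-v\|$.*

*(ii) If $B\succeq0$, $G(x)=-2P_xBx$ and $y\neq-x$, then $\|G(y)-\Gamma G(x)\|\le2\|B\|\operatorname{dist}(x,y)$.*

*Proof.* (i) For $s>0$, the differential of $\exp_x$ at $se$ sends $e$ to a unit vector in the plane of $x$ and $e$. It multiplies vectors orthogonal to that plane by $\sin(s)/s$. At the origin it is the identity. Its norm is thus always at most $1$, so the segment from $u$ to $v$ is mapped to a curve of length at most $\|u-v\|$.

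(ii) Replacing $B$ by $S=B-\frac12\|B\|I$ does not change $G$, and $\|S\|\le\frac12\|B\|$. With $E=\Gamma-I$,

$$G(y)-\Gamma G(x)=-2P_y(S\Gamma-\Gamma S)x=-2P_y(SE-ES)x.$$

This vector has norm at most $4\|S\|\|E\|\le2\|B\|\operatorname{dist}(x,y)$. ∎

## B Proofs for One Node

*Proof of Proposition 1.* Let $\phi=\operatorname{dist}(x,x^*)$. If $\phi=0$, take $H=\delta I$. Otherwise write $x^*=\cos(\phi)x+\sin(\phi)e$ with a unit vector $e\in T_x$, so that $\log_x(x^*)=\phi e$.

Put $C=2(\lambda_1I-A)$. The eigenvalue equation $Cx^*=0$ says that $Cx=-\tan(\phi)\,Ce$. Since $P_xx=0$,

$$\operatorname{grad}f(x)=P_xCx=-H\log_x(x^*),\qquad\text{where }H=\frac{\tan\phi}{\phi}\,P_xCP_x\Big|_{T_x}.$$

A unit vector $z\in T_x$ has $|\langle z,x^*\rangle|\le\sin\phi$. The eigenvalues of $C$ on $(x^*)^\perp$ lie in $[2\delta,\gamma]$, so

$$2\delta\cos^2\phi\le2\delta\big(1-\langle z,x^*\rangle^2\big)\le z^TCz\le\gamma.$$

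Multiplying by $\tan(\phi)/\phi$ and using $\frac12\le\sin(\phi)/\phi\le1$ gives $\delta\cos\phi\le z^THz\le\gamma/\cos\phi$. Finally, $\cos\phi\ge\cos D$. ∎

*Proof of Proposition 2.* Let $\ell=\log_x(x^*)$, so that $\|\ell\|=\phi$ and $x^*=\exp_x\ell$. By Proposition 1 and (2), we have $g=-H\ell$ with $\kappa I\preceq\eta H\preceq I$. Hence $\eta\|g\|\le\phi$. By Proposition 7(i),

$$\operatorname{dist}\big(\exp_x(-\eta q),x^*\big)\le\|\ell+\eta q\|=\|(I-\eta H)\ell+\eta(q-g)\|\le(1-\kappa)\phi+\eta\|q-g\|.\qquad∎$$

## C Proofs for Several Nodes

*Proof of Proposition 3.* There are $N^{d-1}$ labels, and $N\le4Y/w$. Distinct points with the same label are at least $2Nw/3>2Y$ apart, so at most one of them lies within distance $Y$ of the reference. ∎

*Proof of Lemma 4.* The roundings in (5) give, for every $t$,

$$\|q_i^{(t)}-g_i^{(t)}\|\le\frac{w_t}{2n},\qquad\|r^{(t)}-g^{(t)}\|\le\frac{w_t}2,\qquad\|q^{(t)}-g^{(t)}\|\le w_t.\tag{6}$$

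Also $\eta w_t\le\beta D_t$, because $\eta\gamma\le1$. The distance bound holds for $t=0$ by (2). If it holds for $t$, then Proposition 2 and $2\beta\le\kappa$ give

$$\operatorname{dist}(x^{(t+1)},x^*)\le(1-\kappa+\beta)D_t\le(1-\beta)D_t=D_{t+1}.$$

The norm bound follows from (6), since $\eta\|g^{(t)}\|\le D_t$ by Proposition 2. ∎

*Proof of Theorem 5.* By Lemma 4 and (4), $\operatorname{dist}(x^{(t)},x^*)\le e^{-\kappa t/8}D$. It therefore suffices to carry out

$$T=\left\lceil\frac8\kappa\log\frac D\epsilon\right\rceil$$

rounds of (5). Each round has fewer than $2n$ messages.

For each protocol, we check that the vectors defined by (5) meet the decoding condition of every message. Taking the messages in order, each is then decoded correctly, so the nodes compute (5).

*(a)* In round $0$, all gradients have norm at most $\gamma$. Thus $\|g_i^{(0)}-g_{i_0}^{(0)}\|\le2\gamma$, and $\|r^{(0)}-g_i^{(0)}\|\le2\gamma+w_0/2$ by (6). Both are within the prescribed radii.

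For round $t+1$, let $h=\operatorname{dist}(x^{(t)},x^{(t+1)})$. Lemma 4 gives $h\le\eta\|q^{(t)}\|\le(1+\beta)D_t<\pi$. By (4),

$$\gamma h+w_t\le(1+2\beta)\gamma D_t\le R^{(t+1)}.$$

Apply Proposition 7(ii) to $A_i$, using (3), and to $A$. Together with (6), this yields

$$\|g_i^{(t+1)}-\Gamma q_i^{(t)}\|\le\frac{\gamma h}n+\frac{w_t}{2n}\le\frac{R^{(t+1)}}n,$$

$$\|r^{(t+1)}-\Gamma q^{(t)}\|\le\frac{w_{t+1}}2+\gamma h+w_t\le\frac{w_{t+1}}2+R^{(t+1)}.$$

These are the prescribed radii.

The ratio of radius to precision is at most $1+4\pi n/(\beta D)$ in round $0$, and at most $1+2/\theta$ afterwards. By (4), the total number of bits is

$$\mathcal O\left(nd\log\frac n\kappa+nd\log_+\frac1D+ndT\log\frac1\kappa\right)=\mathcal O\left(b+nd\log_+\frac1D\right).$$

The last term is $\mathcal O(nd)$ if $D$ is at least an absolute constant. It is at most $nd\log(D/\epsilon)$ if $\epsilon\le D^2$. In both cases it is $\mathcal O(b)$.

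*(b)* The vectors $q_i^{(t)}$ lie in a common lattice, and reduction modulo a sublattice is additive. The sum of their labels is therefore the label of $r^{(t)}$. By Lemma 4, both $r^{(t)}$ and $q^{(t)}$ lie within distance $Y_t=2D_t/\eta$ of the reference $0$, so both are recovered by Proposition 3.

By (4) and $\gamma\eta\ge\kappa$, the ratio of range to precision is at most

$$\frac{Y_t}{w_t/(2n)}=\frac{4n}{\beta\gamma\eta}\le\frac{32n}{\kappa^2}.$$

The total number of bits is thus $\mathcal O(ndT\log(n/\kappa))=\mathcal O(b)$. ∎

## D Cost of the First Round

*Proof of Proposition 6.* Consider a quantizer with $m$-bit messages, radius $y$ and precision $w$, and fix the reference. The decoder has at most $2^m$ outputs. The balls of radius $w$ around them must cover a ball of radius $y$ in $\mathbb R^{d-1}$, so comparing volumes gives $m\ge(d-1)\log_2(y/w)$. For the messages in question, $y/w=4\pi n/(\beta D)\ge1/D$. ∎
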